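# PROBING AS AMPLIFICATION: A SHARP THRESHOLD FOR SENSITIVITY GROWTH IN NOISE-PROBED DECENTRALIZED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decentralized method NoRA measures a model's sensitivity by backpropagating isotropic Gaussian noise from the logits, and it adds that noise to the update. Such noise is known to flatten regression models. We show that it can sharpen a classifier without bound while the loss stays at its minimum. The cause is the common shift of the logits, which the probe excites and the softmax cannot detect. For two-layer linear classifiers with $c$ classes and $p>c$ whitened features, we determine the exact exponential growth rate of the sensitivity in the small-step limit. The rate is positive precisely when $p$ exceeds a threshold $r_\star(c)$, with $r_\star(c)/c^2\to0.854\ldots$; for two classes, the condition is $p\ge6$. Below the threshold, the sensitivity is bounded in probability, but its mean still grows exponentially. We also prove exponential growth for ReLU networks with arbitrary labels and sufficiently large effective input rank. Two clients that are stable alone can become unstable by collaborating. In the linear setting, centering the probe removes the growth.

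## 1 INTRODUCTION

Decentralized federated learning alternates local training with averaging between neighbors. NoRA (Anonymous, 2027) weakens an averaging step when the distance between two models, multiplied by their larger sensitivity, is too high. Sensitivity is the Frobenius norm of the logit Jacobian $J$. It is estimated from the response $J^\top z$ to a Gaussian probe $z$, and this response is also injected into the gradient. The convergence analysis of NoRA assumes that the second moment of $J$ stays bounded during training.

Existing theory makes this assumption look safe. Under squared loss, adding $J^\top z$ is the same as adding label noise, which drives $\mathbb E\|J\|_F^2$ downward along the set of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). NoRA, however, trains classifiers. This raises a question: *what does the probe do to the sensitivity that it measures?*

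We identify a feedback loop. One component of the probe shifts all logits equally, so the corresponding output weights diffuse with no restoring force. These weights pass noise into the hidden layer, and a larger hidden layer makes them diffuse faster. The flattening effect of the probe competes with this loop, and we determine which one prevails. Our contributions are:

- We compute the exact growth exponent for two-layer linear classifiers of any width. It changes sign at a single input dimension, asymptotically quadratic in the number of classes.
- We show that the same exponent gives a lower bound for ReLU networks and anisotropic inputs, through an inequality that holds however the loss moves the remaining weights.
- We show that collaboration alone can trigger the growth, and that a centered probe prevents it in the linear setting.

## 2 Related Work

### 2.1 Implicit Regularization by Output Noise

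Chen et al. (2021) study gradient noise induced at a network's output, which is the origin of NoRA's probe. Blanc et al. (2020) and Damian et al. (2021) prove that label noise favors flat minimizers. Li et al. (2022) derive a limiting diffusion on the manifold of minimizers over $\Theta(\eta^{-2})$ steps, where $\eta$ is the step size, and Gu et al. (2023) treat local SGD. Their framework permits noise tangent to the manifold but does not determine its long-time effect. We use their time scale and analyze the discrete algorithm directly, which also covers state-dependent gossip.

### 2.2 Symmetry and Noise-Driven Sharpening

Gradient flow conserves the imbalance between adjacent layers (Du et al., 2018) and the common shift of softmax weights (Kunin et al., 2021). The closest work is Ziyin et al. (2024), who compute how noise moves the imbalance and show that the resulting equilibrium can be sharper than the initialization. Our imbalance equation is a decentralized instance of their calculation. Xu et al. (2026) solve a linear model in which label noise selects a sharper minimum, depending on its condition number. These linear-network results describe finite equilibria. Here the noise is isotropic, and its coupling of the two conserved quantities produces unbounded growth with an exact threshold.

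Lyapunov exponents have been used to study SGD near saddles (Ziyin et al., 2023). We compute ours by the angular averaging method of Khasminskii (1967). The additional step is a comparison inequality that transfers this exponent to a network whose dynamics do not close in two variables.

## 3 The Probe Feedback Loop

### 3.1 Problem Formulation

There are $m$ clients and $c\ge2$ classes. The model $x=(U,V)$ has columns $U_j\in\mathbb R^c$ and rows $v_j\in\mathbb R^p$ for $j\le h$. Its logits are

$$H(x;a)=\sum_{j=1}^hU_j\,\sigma(v_j^\top a),\qquad \sigma(t)=\max\{t,\alpha t\},\quad \alpha\in[0,1].$$

Thus $\alpha=1$ is linear and $\alpha=0$ is ReLU. Set $\kappa=(1+\alpha^2)/2$ and use the subgradient $\sigma'(0)=\sqrt\kappa$. A sample consists of an input $a$ and a probability vector $\pi$. Let $f$ be the cross-entropy loss averaged over clients, and let $f^\star=\inf f$.

Number the local steps consecutively by $n$. At each step, client $i$ draws one sample and a probe $z_{i,n}\sim\mathcal N(0,I_c)$, with all draws independent. It then subtracts $\eta\tilde g_{i,n}$ from its model $x_{i,n}$, where

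$$\tilde g_{i,n}=J_{i,n}^\top(e_{i,n}+\rho z_{i,n}),\qquad e_{i,n}=\operatorname{softmax}H(x_{i,n};a_{i,n})-\pi_{i,n}, \tag{1}$$

and $\rho>0$. After every $K$ steps, the models are mixed by a nonnegative, symmetric, doubly stochastic matrix $A^t$, which may depend on the whole history. This includes NoRA's risk-aware mixing.

Write $\bar x_n$ for the network average and $\mathbb E_n$ for expectation given the history before step $n$. We study

$$S_n=\frac1m\sum_i\mathbb E_n\|J_{i,n}\|_F^2 .$$

This is the quantity that NoRA estimates. With $d$ parameters, its transmitted scalars satisfy $\frac dm\sum_i\mathbb E(\phi_i^t)^2=\frac1K\sum_{k<K}\mathbb ES_{tK+k}$.

Let $\Sigma_i=\mathbb E\,aa^\top$ at client $i$, and define

$$\Sigma=\frac1m\sum_i\Sigma_i,\qquad \hat\Sigma=\frac{\Sigma}{\|\Sigma\|_2},\qquad r=\operatorname{tr}\hat\Sigma,\qquad \epsilon=\frac{\kappa\|\Sigma\|_2\eta^2\rho^2}{m}.$$

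Here $r$ is the *effective rank* of the pooled inputs. *Slow time* $s$ corresponds to step $n_s=\lfloor s/\epsilon\rfloor$, and we write $S(s)=S_{n_s}$. Letting $\eta\to0$ with $s$ fixed is the scaling $\eta\propto1/\sqrt{KT}$ used for $T$ rounds in NoRA's convergence rate.

### 3.2 Logit Shift and Layer Imbalance

Let $\Pi=I-\mathbf 1\mathbf 1^\top/c$. For neuron $j$ of the average model, define

$$u_j=\frac{\mathbf 1^\top U_j}{\sqrt c},\qquad q_j=\|v_j\|^2-\|U_j\|^2,\qquad b_j=\|\Pi U_j\|^2,\qquad \vartheta_j=v_j^\top\hat\Sigma v_j .$$

The *shift* $u_j$ has no effect on predictions, and $q_j$ is the *imbalance*. We usually omit $j$ and write $N=q+u^2$, so that $\vartheta\le\|v\|^2=N+b$.

Appendix B.1 shows that, when the residuals $e_{i,n}$ are small, the pair $(u,q)$ moves in slow time according to

$$\mathcal L=\frac{\vartheta}{2}\,\partial_u^2+\big[r(u^2+b)-c\vartheta\big]\partial_q. \tag{2}$$

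This is the feedback loop: $u^2$ increases $q$, which increases the variance of $u$. The system is not closed, because $b$ and $\vartheta$ depend on the rest of the network. Let $\mathcal L_0$ denote (2) with $b=0$ and $\vartheta=N$.

### 3.3 Growth Exponent and Critical Rank

For real $r>c\ge2$, put $\nu=r-c$ and define

$$\omega(y)=(1+y^2)^{r/2-1}e^{-\nu y^2/2},\qquad \Lambda(r,c)=\nu\,\frac{\int_{\mathbb R}y^2\omega(y)\,dy}{\int_{\mathbb R}\omega(y)\,dy}-c. \tag{3}$$

**Proposition 1 (Comparison Inequality).** *There is a smooth function $\Psi(u,q)$ on $\{q>0\}$ such that $\mathcal L_0\Psi=\Lambda$ and*

$$|\Psi-\log N|+\sqrt N\,|\Psi_u|+N|\Psi_q|\le C(r,c). \tag{4}$$

*If $\Lambda\ge0$, then $\Psi_q>0$, and*

$$\mathcal L\Psi\ge\Lambda\,\vartheta/N\qquad\text{for all }b\ge0\text{ and }0\le\vartheta\le N+b. \tag{5}$$

The proof is in Appendix A.1. Because (5) holds for every $b$, no behavior of the prediction weights $\Pi U$ can cancel a positive exponent.

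**Proposition 2 (Critical Rank).** *For each $c\ge2$, there is a number $r_\star(c)>c$ such that $\Lambda(r,c)$ has the sign of $r-r_\star(c)$. Moreover,*

$$\lim_{c\to\infty}\frac{r_\star(c)}{c^2}=\zeta_\star^{-2},\qquad \lim_{r\to\infty}\frac{\Lambda(r,c)}{\sqrt r}=\frac{2\Gamma(3/4)}{\Gamma(1/4)},$$

*where $\zeta_\star$ is the unique maximizer over $\zeta\ge0$ of $I(\zeta)=\int_{\mathbb R}e^{-(t^2-\zeta)^2/4}dt$.*

The proof is in Appendix A.2. Numerically, $\zeta_\star\approx1.082$ and $\zeta_\star^{-2}\approx0.854$. The threshold is quadratic because the loop amplifies at a rate of order $\sqrt r$, while the damping in (2) has rate $c$.

## 4 Sensitivity Growth Analysis

Everything except $\eta$, $s$ and the mixing matrices is held fixed.

**Assumption 1 (Inputs).** Inputs are bounded and $\Sigma\succ0$. If $\alpha<1$, each client's input distribution is invariant under $a\mapsto-a$.

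**Assumption 2 (Mixing).** There are $B\ge1$ and $\beta<1$, independent of $\eta$, such that every product of $B$ consecutive mixing matrices is within $\beta$ of $\mathbf 1\mathbf 1^\top/m$ in spectral norm.

**Assumption 3 (Initialization).** All clients start at a common point $x^0$ with $q_j>0$ for every $j$.

Assumption 2 is the contraction condition used for NoRA. The exact result uses one more assumption.

**Assumption 4 (Realizable linear classifier).** We have $\alpha=1$, $\hat\Sigma=I_p$ and $p>c$. The targets are $\pi=\operatorname{softmax}(M^\star a)$, where $M^\star=\Pi U^0V^0$ has rank $c-1$.

Under Assumption 4, training starts at a global minimizer. The individual matrices $\Sigma_i$ may differ and may be singular.

**Theorem 1 (Exact growth rate).** Suppose Assumptions 1–4 hold. For every $s$, $\max_{n\le n_s}f(\bar x_n)\to f^\star$ in probability as $\eta\to0$. Furthermore:

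(a) For every $\delta>0$,

$$\lim_{s\to\infty}\limsup_{\eta\to0}\mathbb P\left(\left|\frac{\log(1+S(s))}{s}-\max\{\Lambda(p,c),0\}\right|>\delta\right)=0 .$$

(b) If $p<r_\star(c)$, then $\lim_{L\to\infty}\sup_s\limsup_{\eta\to0}\mathbb P(S(s)>L)=0$.

(c) For every $p>c$, there is $C$ such that, for all $s$,

$$\liminf_{\eta\to0}\mathbb E[1+S(s)]\ge\frac{e^{\mu s}}{C},\qquad \mu=\frac{\sqrt{(c-1)^2+4p}-(c-1)}2>1.$$

The proof is in Appendix B.5. The exponent does not depend on the width, the target, the graph or the risk mask. By (c), no bound on the Jacobian's second moment holds uniformly over horizons, even below the threshold.

The growth also makes the loss sharper. The $U$-block of $\nabla^2f$ has trace $\mathbb E[(1-\|\hat\pi\|^2)\|Va\|^2]$, where $\hat\pi$ is the prediction. The proof shows that $\hat\pi$ stays close to $\pi$ and that every $q_j$ stays positive. This trace is therefore comparable to $\|\bar x_n\|^2$, and it grows at the rate in (a).

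**Theorem 2 (ReLU networks and general inputs).** Suppose Assumptions 1–3 hold, together with one of the following:

1. The runs fit their targets: for every $s$, the average of $\mathbb E\|e_{i,n}\|^2$ over $i\le m$ and $n<n_s$ tends to zero with $\eta$. Set $\tilde c=c$.
2. All clients have the same distribution, with arbitrary labels, and the inputs give zero mass to every hyperplane through the origin. Set $\tilde c=c+2/\rho^2$.

If $r>r_\star(\tilde c)$ and $0<\lambda<\lambda_{\min}(\hat\Sigma)\Lambda(r,\tilde c)$, then there is $C$ such that, for all $s$,

$$\limsup_{\eta\to0}\mathbb P\Big(\max_{n\le n_s}S_n\le e^{\lambda s}\Big)\le Ce^{-s/C}.$$

The proof is in Appendix B.3. Case 2 makes no assumption about the training trajectory.

## 5 Examples and Ablation

### 5.1 Explicit Exponents

Let $Z$ be standard normal and set $t_k=\mathbb E(\nu+Z^2)^k/\mathbb E(\nu+Z^2)^{k-1}-\nu$. Definition (3) and Gaussian integration by parts give

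$$\Lambda(r,c)=t_{r/2}-c,\qquad t_1=1,\qquad t_{k+1}=1+\frac{2k\,t_k}{\nu+t_k}.$$

Table 1: Exponents from this recursion.

| $(r,c)$ | $(4,2)$ | $(6,2)$ | $(10,3)$ | $(12,3)$ | $(98,10)$ |
|---|---|---|---|---|---|
| $\Lambda$ | $-1/3$ | $1/27$ | $\approx-0.14$ | $\approx0.08$ | $\approx0.01$ |

For $(r,c)=(5,2)$, strict log-convexity of moments gives $t_{3/2}<t_2=3/2$, and hence $t_{5/2}<2$. Thus $5<r_\star(2)<6$.

### 5.2 Instability Caused by Collaboration

**Corollary 1.** There are two clients whose sensitivities are bounded in probability, in the sense of Theorem 1(b), when each trains alone, but grow with exponent $1/27$ when they train together.

*Proof.* Take $c=2$, $p=6$, $h=1$, $U^0=(1,-1)^\top$, any $v^0\in\{\pm1\}^6$, and targets as in Assumption 4. One client samples uniformly from the first three basis vectors, and the other from the last three. A client training alone changes only its own three coordinates of $v$, so Theorem 1(b) applies with $p=3$ and initial imbalance $1$. When they collaborate, Theorem 1(a) applies with $p=6$. □

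### 5.3 Centering the Probe

**Theorem 3 (Bounded sensitivity).** Under Assumptions 1–4, replace $z_{i,n}$ by $\Pi z_{i,n}$ in (1). There is a constant $L$ such that, for every $s$,

$$\lim_{\eta\to0}\mathbb P\Big(\max_{n\le n_s}S_n>L\Big)=0.$$

The proof is in Appendix B.6. One of the $c$ probe directions is therefore responsible for the growth. Centering requires no communication. The centered probe estimates $\|\Pi J\|_F^2$, the part of the sensitivity that affects predictions.

## 6 Conclusion

An isotropic logit probe can exponentially amplify the sensitivity it measures, with no visible change in the loss. For two-layer linear classifiers, we obtained the exact exponent and threshold and showed that centering removes the effect. For ReLU networks, we proved a sufficient condition only. Our limits take $\eta\to0$ first and omit weight decay, so they do not describe the reported NoRA experiments, which use weight decay and deeper networks. Greater depth and the eventual behavior at a fixed step size remain open.

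## A Proofs of Propositions

### A.1 Proof of Proposition 1

Let $\Omega(y)=(1+y^2)\omega(y)$, so that $\Omega'=-y(\nu y^2-c)\omega$. Define $G$ by $G(0)=0$ and

$$G'(y)=\frac2{\Omega(y)}\int_y^\infty(\nu t^2-c-\Lambda)\,\omega(t)\,dt .$$

The integrand is even and has integral zero over $\mathbb R$, so $G$ is even. Set $y=u/\sqrt q$ and $\Psi=\log q+G(y)$. Then

$$\mathcal L_0\Psi=\tfrac12(1+y^2)G''+(\nu y^2-c)\big(1-\tfrac12yG'\big)=\nu y^2-c+\frac{(\Omega G')'}{2\omega}, \tag{6}$$

which equals $\Lambda$ by the definition of $G$.

Since $-(\Omega/t)'=(\nu t^2-c+1+t^{-2})\omega$, for $y>0$ we have

$$q\Psi_q=1-\tfrac12yG'(y)=\frac y{\Omega(y)}\int_y^\infty(1+\Lambda+t^{-2})\,\omega(t)\,dt. \tag{7}$$

The left side is even in $y$ and equals $1$ at $y=0$. It is therefore positive when $\Lambda\ge0$.

As $y\to\infty$, we have $\int_y^\infty\omega=O(\omega(y)/y)$, so (7) is $O(y^{-2})$ for any $\Lambda$. Hence $G'=2/y+O(y^{-3})$, and $G-\log(1+y^2)$ is bounded. Since $N=q(1+y^2)$, these estimates give (4).

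Finally, comparing coefficients in (2) gives

$$\mathcal L\Psi=\frac\vartheta N\,\mathcal L_0\Psi+r\Big(u^2+b-\frac{\vartheta u^2}N\Big)\Psi_q. \tag{8}$$

The bracket is nonnegative because $\vartheta\le N+b$ and $u^2\le N$. This proves (5). □

### A.2 Proof of Proposition 2

Suppose $\Lambda(r,c)\ge0$ and $r'>r$. Apply the operator $\mathcal L_0$ for $r'$ to the function $\Psi$ for $r$. The result is $\Lambda(r,c)+(r'-r)u^2\Psi_q$, which depends only on $y$.

Identity (6) holds for any $G$. Use it with the weights for $r'$, and average against the corresponding density. The derivative term integrates to zero because $G'$ is bounded, so the average is $\Lambda(r',c)$. Since $\Psi_q>0$, we obtain $\Lambda(r',c)>\Lambda(r,c)$.

The function $\Lambda$ is continuous. Substituting $y=Z/\sqrt\nu$ shows that, as $r\downarrow c$, it tends to $\mathbb E|Z|^c/\mathbb E|Z|^{c-2}-c=-1$.

Now let $r\to\infty$ with $c/\sqrt r\to\zeta\in[0,\infty)$. Then $\log\omega(r^{-1/4}t)\to\zeta t^2/2-t^4/4$. The inequality $x-\log(1+x)\ge\frac14\min\{x^2,x\}$ gives

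$$\log\omega(r^{-1/4}t)\le\frac{c\,t^2}{2\sqrt r}-\frac18\min\{t^4,\sqrt r\,t^2\}.$$

Dominated convergence therefore yields

$$\Lambda(r,c)/\sqrt r\to\gamma(\zeta):=\langle t^2\rangle-\zeta=2I'(\zeta)/I(\zeta),$$

where $\langle\cdot\rangle$ is the mean under the density proportional to $e^{-(t^2-\zeta)^2/4}$. In particular, $\gamma(0)=2\Gamma(3/4)/\Gamma(1/4)>0$. This proves the limit for fixed $c$ and the existence of a unique sign change.

Integration by parts gives $\langle t^4\rangle=1+\zeta\langle t^2\rangle$. Consequently,

$$\gamma'=\tfrac12\big(\langle t^4\rangle-\langle t^2\rangle^2\big)-1=-\tfrac12(1+\gamma^2+\zeta\gamma).$$

Thus $\gamma'\le-1/2$ wherever $\gamma\ge0$. So $\gamma$ has exactly one zero $\zeta_\star$, at which it changes from positive to negative. Taking $r=c^2/\zeta^2$ with $\zeta$ on either side of $\zeta_\star$ gives $r_\star(c)/c^2\to\zeta_\star^{-2}$. □

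## B Growth Proofs and Auxiliary Results

Fix $s$ and $R>\|x^0\|$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$. They are uniform in $n$ but may depend on $s$ and $R$. Constants $C$ are independent of $\eta$, $s$ and $R$. For Theorem 1, set $\tilde c=c$.

Let $\tau_{\rm ex}$ be the first step at which one of the following holds:

- (E1) $\|\bar x_n\|>R$;
- (E2) $\max_i\|x_{i,n}-\bar x_n\|>1$;
- (E3) $\min_jq_j<\underline q:=\frac12e^{-\tilde cs}\min_jq_j(x^0)$.

Put $\tau_*=\min\{\tau_{\rm ex},n_s\}$. All one-step estimates below are restricted to the event $n<\tau_{\rm ex}$.

We have $\sigma'(t)^2+\sigma'(-t)^2=2\kappa$ and $\sigma(t)=t\sigma'(t)$. By Assumption 1, client $i$ therefore has

$$\mathbb E_a\|J(x;a)\|_F^2=\kappa\big(\operatorname{tr}\Sigma_i\,\|U\|_F^2+c\operatorname{tr}V\Sigma_iV^\top\big).$$

The average of these quadratic forms is positive definite. Whenever (E2) fails, it follows that

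$$C^{-1}(1+\|\bar x_n\|^2)\le1+S_n\le C(1+\|\bar x_n\|^2). \tag{9}$$

### B.1 One-Step Moments

Let $Q(x)=VV^\top-U^\top U$, whose diagonal entries are the $q_j$. Its *tracked entries* are all entries if $\alpha=1$, and the diagonal entries otherwise. Define

$$Y_n=1+\eta^{-1}\max_i\|x_{i,n}-\bar x_n\|,\qquad \varrho_n^2=\frac1m\sum_i\mathbb E_n\|e_{i,n}\|^2\le2.$$

We write $\Delta$ for a one-step increment along $\bar x_n$.

**Lemma 1 (Shift and imbalance increments).** Every moment of $Y_n\mathbf 1_{n\le\tau_{\rm ex}}$ is $O(1)$, and (E2) occurs by time $\tau_*$ with probability $o(1)$. On tracked entries,

$$\mathbb E_n\Delta u=0,\qquad \mathbb E_n(\Delta u)^2=\epsilon\vartheta+O(\eta^3Y_n), \tag{10}$$

$$\mathbb E_n\Delta Q=\epsilon\big(rU^\top U-cV\hat\Sigma V^\top\big)+O\big(\eta^2Y_n(\eta+\varrho_n)\big). \tag{11}$$

In every $L^k$, $\Delta\bar x=O(\eta)$ and the tracked entries of $\Delta Q$ are $O(\eta^2)$.

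*Proof.* Before exit, $\|\tilde g_{i,l}\|=O(1+\|z_{i,l}\|)$. Unrolling the updates and applying Assumption 2 pathwise gives

$$Y_n=O\Big(1+\sum_{l<n}\beta^{\lfloor(n-l)/(KB)\rfloor}\sum_i(1+\|z_{i,l}\|)\Big).$$

Minkowski's inequality bounds all moments. Third moments and a union bound over $O(\eta^{-2})$ steps show that (E2) has probability $O(\eta)$.

Mixing preserves the average, so $\Delta\bar x=-\eta\bar g$, where $\bar g=\frac1m\sum_i\tilde g_i$. With $D=\operatorname{diag}\sigma'(Va)$, every $w\in\mathbb R^c$ satisfies

$$J(x;a)^\top w=(U',V'),\qquad U'=w(DVa)^\top,\qquad V'=DU^\top w\,a^\top. \tag{12}$$

Since $\mathbf 1^\top e_i=0$, only the probes contribute to $\Delta u$. Their independence gives (10), where the error comes from replacing each $x_i$ by $\bar x$.

Let $Q(\cdot,\cdot)$ be the symmetric bilinear form associated with $Q$. By (12), the matrices $V'V^\top$ and $U^\top U'$ agree on tracked entries. Hence $Q(x_i,\tilde g_i)=0$ on those entries, and

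$$\Delta Q=\frac{2\eta}m\sum_iQ(x_i-\bar x,\tilde g_i)+\eta^2Q(\bar g). \tag{13}$$

This proves the $L^k$ bound.

The first term of (13) has conditional mean $O(\eta^2Y_n\varrho_n)$. In the second, the loss gradients contribute $O(\eta^2\varrho_n^2)$, and all cross terms involving a probe have mean zero. Finally, (12) gives, on tracked entries and for inputs from client $i$,

$$\mathbb E_{a,z}\,Q(J(x;a)^\top z)=\kappa\big(\operatorname{tr}\Sigma_i\,U^\top U-cV\Sigma_iV^\top\big).$$

Summing with weight $\eta^2\rho^2/m^2$ and replacing $x_i$ by $\bar x$ proves (11). □

A union bound also shows that $\max_{n<\tau_*}\|\Delta\bar x\|\to0$ in probability.

### B.2 A Discrete Generator Formula

From now on, $\mathcal L$ and $\Psi$ use $\tilde c$ in place of $c$. Given a smooth $\Phi\ge0$ on $\{q>0\}$, let $\hat\Phi$ be its product with a smooth $[0,1]$-valued cutoff. The cutoff equals $1$ near $\{q\ge\underline q,\ N\le R^2\}$ and has compact support in $\{q>0,\ N<2R^2\}$. Subscripts $n$, $\tau$ and $0$ denote evaluation along the iterates.

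**Lemma 2 (Generator formula).** Let $r>\tilde c$. Suppose either

(i) $\tilde c=c$ and $\mathbb E\,\epsilon\sum_{n<\tau_*}\varrho_n^2=o(1)$; or

(ii) case 2 of Theorem 2 holds.

Then (E3) occurs by time $\tau_*$ with probability $o(1)$. In case (i), every stopping time $\tau\le\tau_*$ and every $\lambda\in\mathbb R$ satisfy

$$\mathbb E\big[e^{-\lambda\epsilon\tau}\hat\Phi_\tau\big]=\Phi_0+\mathbb E\,\epsilon\sum_{n<\tau}e^{-\lambda\epsilon n}(\mathcal L\Phi-\lambda\Phi)_n+o(1). \tag{14}$$

In case (ii), (14) holds with "$\le$" whenever $\Phi_q\le0$.

*Proof.* We first show that

$$\mathbb E_n\Delta q\ge\epsilon\big(r\|U_j\|^2-\tilde c\vartheta+\delta_n\big),\qquad \mathbb E\,\epsilon\sum_{n<\tau_*}|\delta_n|=o(1). \tag{15}$$

In case (i), this holds with equality by (11) and Cauchy–Schwarz.

In case (ii), write $g_i=J_i^\top e_i$. By dominated convergence, $f$ is continuously differentiable wherever all $v_j\ne0$. Before exit, $\bar x_n$ lies in a compact subset of this open set. Uniform continuity and Lemma 1 give $\mathbb E_ng_i=\nabla f(\bar x_n)+o(1)$ in every $L^k$. Since $f$ grows at most quadratically, a first-order expansion gives

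$$\mathbb E_n\Delta f=-\eta\|\nabla f(\bar x_n)\|^2+o(\eta)\quad\text{in }L^1.$$

Summing and using $f\ge0$, we obtain

$$\mathbb E\,\epsilon\sum_{n<\tau_*}\|\nabla f(\bar x_n)\|^2\le\epsilon f(x^0)/\eta+o(1)=o(1). \tag{16}$$

Now return to (13). Since $\sum_i(x_i-\bar x)=0$, its first term has conditional mean $o(\eta^2)$ in $L^1$. The terms $Q(g_i,g_{i'})$ with $i\ne i'$ are absorbed into $\delta_n$ by conditional independence and (16). Since $\|e_i\|^2\le2$, (12) gives

$$\mathbb E_nQ(g_i)_{jj}\ge-2\kappa\,v_j^\top\Sigma v_j-O(\eta Y_n).$$

These terms contribute at least $-2\epsilon\vartheta/\rho^2-O(\eta^3Y_n)$. The probe terms are as in Lemma 1. This proves (15).

Next, $r\|U_j\|^2-\tilde c\vartheta\ge-\tilde cq$. Therefore

$$q_{n+1}\ge(1-\tilde c\epsilon)q_n+E_{n+1}-E_n,$$

where $E_n$ accumulates the errors $\epsilon\delta_l$ and the martingale differences of $q$. Doob's inequality and Lemma 1 give $\mathbb E\max_{n\le\tau_*}|E_n|=o(1)$. Summation by parts yields

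$$q_n\ge(1-\tilde c\epsilon)^nq_0-2\max_{l\le n}|E_l|. \tag{17}$$

This excludes (E3) with probability $1-o(1)$.

Finally, expand $\hat\Phi$ to second order in $\Delta u$ and first order in $\Delta q$. The remainder is $O(|\Delta u|^3+|\Delta u||\Delta q|+|\Delta q|^2)$, whose mean is $O(\eta^3)$. Insert (10) and (15), and sum over $O(\eta^{-2})$ steps to obtain (14). □

### B.3 Proof of Theorem 2

Lemma 2 applies in both cases. Choose $\lambda'$ with $\lambda<\lambda'<\lambda_{\min}(\hat\Sigma)\Lambda$, and let $\Phi=e^{-\theta\Psi}$ with $\theta>0$. Proposition 1 gives $\Phi_q<0$ and

$$\mathcal L\Phi=\Phi\Big(-\theta\mathcal L\Psi+\frac{\theta^2}2\vartheta\Psi_u^2\Big)\le-\theta\,\frac\vartheta N(\Lambda-C\theta)\Phi.$$

Since $\vartheta/N\ge\lambda_{\min}(\hat\Sigma)$, a sufficiently small $\theta$ gives $\mathcal L\Phi\le-\theta\lambda'\Phi$. By (14) and (4),

$$\mathbb E\big[N_{n_s}^{-\theta};\ \tau_{\rm ex}>n_s\big]\le Ce^{-\theta\lambda's}+o(1). \tag{18}$$

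Take $R^2=C_1e^{\lambda s}$ with $C_1$ large. On the event $\max_{n\le n_s}S_n\le e^{\lambda s}$, (9) rules out (E1) unless (E2) occurs. By Lemmas 1 and 2, this event therefore implies $\tau_{\rm ex}>n_s$, except with probability $o(1)$. In that case $N_{n_s}\le R^2$. By (18), the event has probability at most $Ce^{-\theta(\lambda'-\lambda)s}+o(1)$. □

### B.4 Control of the Linear Classifier

**Lemma 3 (Persistent fit and bounded prediction weights).** Under Assumptions 1–4, $\max_{n\le\tau_*}f(\bar x_n)\to f^\star$ in probability, and case (i) of Lemma 2 holds. There is $b_\star$, independent of $s$ and $R$, such that $\max_{n\le\tau_*}\|\Pi U\|_F^2\le b_\star$ with probability $1-o(1)$.

*Proof.* Write $F=f-f^\star=\ell(\Pi UV)$. On bounded sets of matrices with centered columns, $\ell$ is smooth and strongly convex, with minimizer $M^\star$. This holds because the inputs are bounded, $\Sigma\succ0$, and the log-sum-exp Hessian is positive definite on $\mathbf 1^\perp$.

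Let $\varsigma>0$ be the smallest nonzero singular value of $M^\star$. If $\|x\|\le R$ and $F(x)\le\delta$ for a sufficiently small $\delta$, then every $w\perp\mathbf 1$ satisfies

$$R\|U^\top w\|\ge\|V^\top U^\top w\|\ge\varsigma\|w\|/2.$$

Since $\nabla_VF=U^\top\nabla\ell$, we get $\|\nabla F\|^2\ge\mu_RF$ on this set, for some $\mu_R>0$.

Let $\tau$ be the minimum of $\tau_*$ and the first step with $F_n>\delta$. Before $\tau$, Taylor expansion gives

$$\mathbb E_n\Delta F\le-\eta\mu_RF_n+O(\eta^2Y_n),\qquad \mathbb E_n(\Delta F)^2=O(\eta^2F_n+\eta^4).$$

Young's inequality then yields

$$\mathbb E_nF_{n+1}^2\le(1-\eta\mu_R)F_n^2+O(\eta^3Y_n^2).$$

Since $F_0=0$, summing gives $\mathbb EF_\tau^2=O(\eta)$. As $\delta$ is arbitrary, the first claim follows. Case (i) follows from $\varrho_n^2=O(F_n+\eta^2Y_n^2)$ and bounded convergence.

All entries of $Q$ are now tracked, and its drift satisfies $pU^\top U-cVV^\top\succeq-cQ$. The argument for (17), applied in the semidefinite order, shows that $Q\succeq-k_0I$ through time $\tau_*$ with probability $1-o(1)$, where $k_0=\|Q(x^0)\|_2+1$.

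Write $U_\circ=\Pi U$. Since $U^\top U\succeq U_\circ^\top U_\circ$, taking the trace of $U_\circ QU_\circ^\top$ gives

$$c^{-1}\|U_\circ\|_F^4\le\|U_\circ U_\circ^\top\|_F^2\le\|U_\circ V\|_F^2+k_0\|U_\circ\|_F^2. \tag{19}$$

By the first claim, $\|U_\circ V\|_F\le\|M^\star\|_F+1$ throughout, with probability $1-o(1)$. Thus (19) gives the required $b_\star$. □

### B.5 Proof of Theorem 1

Here $r=p$ and $\vartheta=N+b$. Let $\tau$ be the minimum of $\tau_*$ and the first step with $\|\Pi U\|_F^2>b_\star$. Let $\mathcal G$ be the event that neither this violation nor any exit occurs through step $n_s$.

**Removing the localization.** For $\Phi=1+N^2$ and $b\le b_\star$, we have $\mathcal L\Phi\le C\Phi$. By (14), $\mathbb E\hat\Phi_\tau\le Ce^{Cs}+o(1)$ for each neuron.

By Lemmas 1–3, up to probability $o(1)$, the event $\mathcal G$ can fail only through (E1), and $\hat\Phi_\tau=\Phi_\tau$ because the final jump is small. At such an exit, $R^2<2\sum_jN_j+2b_\star$. For large $R$, some $N_j$ therefore exceeds $R^2/(4h)$, so

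$$\limsup_{\eta\to0}\mathbb P(\mathcal G^c)\le Ce^{Cs}R^{-4}. \tag{20}$$

Together with Lemma 3, letting $R\to\infty$ proves the claim about the loss. In each step below, we likewise let $\eta\to0$ and then $R\to\infty$, with $s$ fixed.

**Lower bound in (a).** If $\Lambda\le0$, there is nothing to prove. Otherwise, (18) holds for every $0<\lambda'<\Lambda$. Markov's inequality, (9) and (20) give the lower bound, since $N\le\|\bar x\|^2$.

**Upper bound in (a), and (b).** For $b\le b_\star$ and $N\ge1$, (8) and (4) give

$$|\mathcal L\Psi-\Lambda|=\frac bN|\Lambda+pq\Psi_q|\le\frac CN,\qquad \vartheta\Psi_u^2\le C.$$

Fix $\lambda>\Lambda$ with $\lambda\ne0$. Let $\Phi=\chi(N)e^{\theta\Psi}$, where $\chi\ge0$ is smooth, vanishes for $N\le1$, and equals $1$ for $N\ge2$.

For small $\theta>0$, we have $\mathcal L\Phi\le\theta\lambda\Phi$ whenever $N$ is large. For the remaining values of $N$, both $\Phi$ and $\mathcal L\Phi$ are bounded. Hence $\mathcal L\Phi\le\theta\lambda\Phi+C$. Since $N^\theta\le C(1+\Phi)$, (14) and (9) yield

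$$\mathbb E\big[(1+S(s))^\theta;\ \mathcal G\big]\le C(1+e^{\theta\lambda s})+o(1).$$

If $\Lambda<0$, choose $\lambda<0$. Markov's inequality and (20) then prove (b), and with it (a). If $\Lambda\ge0$, take $\lambda$ arbitrarily close to $\Lambda$ to complete (a).

**Proof of (c).** Take $\Phi=u^2+q/(\mu+c)$. Since $\mu^2+(c-1)\mu=p$,

$$\mathcal L\Phi=\frac{\mu q+(\mu+p)(u^2+b)}{\mu+c}=\mu(\Phi+b)\ge\mu\Phi.$$

By (14), $\mathbb E[e^{-\mu\epsilon\tau}\hat\Phi_\tau]\ge\Phi_0-o(1)$. Since $\hat\Phi\le2R^2$, (20) bounds the contribution of $\mathcal G^c$ by $Ce^{Cs}R^{-2}+o(1)$. On $\mathcal G$, we have $\tau=n_s$ and $\Phi_\tau\le C(1+S(s))$. Letting $R\to\infty$ proves (c). □

### B.6 Proof of Theorem 3

Omit (E3) from the exit time. With centered probes, (12) shows that every $u_j$ is constant. The disagreement bound and the first two claims of Lemma 3 have unchanged proofs.

Let $Q_\circ=VV^\top-U_\circ^\top U_\circ$, which now differs from $Q$ by a constant matrix. The probe covariance is $\Pi$, with trace $c-1$. The calculation of (11) therefore gives $Q_\circ$ the drift

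$$pU_\circ^\top U_\circ-(c-1)VV^\top=(p-c+1)U_\circ^\top U_\circ-(c-1)Q_\circ,$$

with the same error bounds.

The arguments for (17) and (19), applied to $Q_\circ$, show that $\|U_\circ\|_F^2\le C$ through time $\tau_*$ with probability $1-o(1)$. The drift of $\operatorname{tr}Q_\circ$ is then at most $C-(c-1)\operatorname{tr}Q_\circ$. Summation by parts gives $\operatorname{tr}Q_\circ\le C$ with probability $1-o(1)$. Consequently,

$$\|\bar x_n\|^2=\operatorname{tr}Q_\circ+2\|U_\circ\|_F^2+\sum_ju_j^2\le C,$$

where $C$ is independent of $s$ and $R$. Choose $R^2>C$. Then no exit occurs through step $n_s$ with probability $1-o(1)$, and (9) completes the proof. □
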